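\documentclass[preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition*}{Definition}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Gibbs-Bogoliubov inequality on the Nishimori line beyond Gaussian randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Okuyama and Ohzeki derived a Gibbs-Bogoliubov inequality for Gaussian Ising spin glasses on the Nishimori line from a convexity property, and asked whether it holds for other randomness.
We extend the convexity and the inequality, for arbitrary lattices and many-body interactions, to every bond distribution that satisfies a one-dimensional integrability condition.
The condition covers all even log-concave densities and all Gaussian smoothings of bounded even distributions.
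The convex quantity is the quenched entropy, as a function of variables that reduce to the known ones in the Gaussian case.
We also prove the inequality for bonds that are added or strengthened and have any Nishimori distribution with an exponential moment, including $\pm J$, and we find the optimal coefficient for such bonds.
Our inequality has a logarithmic form, which strictly improves the earlier mean-field bound at finite coordination number.
Convexity for the pure $\pm J$ distribution remains open, but we show that the literal form of the Gaussian inequality fails for it.
\end{abstract}
\maketitle

\section{Introduction}
The Gibbs-Bogoliubov (GB) inequality bounds the free energy of a system in terms of a solvable trial system.
It expresses the fact that a convex function lies above its tangent~\cite{Griffiths}.
Okuyama and Ohzeki~\cite{OO} found a quenched version for Ising spin glasses on the Nishimori line~\cite{Nishimori}.
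Suppose that each coupling $\beta_AJ_A$ is Gaussian with mean and variance $x_A$.
Using the second derivatives computed in Ref.~\cite{MNC}, they showed that the pressure $\E[\log Z]$ is convex in $\{x_A\}$, and hence that
\begin{equation}
\E[\log Z_1]\ge\E[\log Z_0]+\frac12\sum_A(x_A^1-x_A^0)\,\E[1+\langle S_A\rangle_0]
\label{OO}
\end{equation}
for a target model $Z_1$ and a trial model $Z_0$.
They asked whether such an inequality holds for other randomness, for instance in the $\pm J$ model.

The Griffiths inequalities on the Nishimori line do not require Gaussian randomness~\cite{Kitatani}, but joint convexity is more delicate.
In information theory it corresponds to the concavity of the mutual information in the strengths of the channels.
For Gaussian channels this holds with an arbitrary input~\cite{PP}; see also the recent treatment in Ref.~\cite{CCM}.
Even the entropy power is concave in that case~\cite{Costa,PP}.
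There is also a zero-temperature analogue for diluted ferromagnets, the concavity of the expected rank of a Poisson sample from a matroid~\cite{DRY}.
On the other hand, Kireeva and Mourrat~\cite{KiM} showed that concavity in the rates of observation breaks down for non-Gaussian channels.

We prove that convexity does hold for a large class of non-Gaussian distributions, which we call regular.
For each of them we construct a variable $x=\sigma^2\beta^2+O(\beta^4)$, where $\sigma^2$ is the variance of $J$ at $\beta=0$, in which the quenched entropy of every model is jointly convex (Theorem~\ref{convex}).
The variable depends on the bond distribution alone, and not on the lattice or its size.
The main idea is that moving a bond along the Nishimori line acts like adding a weak Gaussian bond whose strength depends on the present value of the coupling.
The Hessian is then a sum of squares plus a diagonal term, and the diagonal term is controlled by a one-bond problem.

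This leads to a GB inequality (Theorem~\ref{GB}) which contains Eq.~(\ref{OO}).
Regular bonds may be strengthened or weakened freely, and for them the bound is exact to first order in the change.
Bonds with any Nishimori distribution that has an exponential moment, such as $\pm J$, may be added or strengthened, with an optimal coefficient.
Weakening a bond that is not regular is allowed, but our bound gains no entropy from it.
The inequality has a logarithmic form in the manner of Costa~\cite{Costa}.
For Gaussian bonds, a form of this refinement also follows from the concavity of the entropy power~\cite{PP}.

Section II gives the definitions and proves the two theorems.
Section III works out the uniform distribution and derives mean-field bounds for general randomness.
Section IV describes what remains open.

\section{Definitions and results}
Let $\Omega$ be a set of $N$ sites with spins $S_i=\pm1$.
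A model is a finite list of bonds $A$.
Each bond is a nonempty subset of $\Omega$, and the same subset may be listed more than once.
We write
\begin{equation}
S_A=\prod_{i\in A}S_i,\qquad Z=\Tr e^{\sum_Ah_AS_A},\qquad
c_{AB}=\langle S_AS_B\rangle-\langle S_A\rangle\langle S_B\rangle,
\end{equation}
where $\langle\cdots\rangle$ is the thermal average.
The couplings $h_A=\beta_AJ_A$ are independent with laws $\nu_A$, and $\E$ is the average over them.

Throughout, each $\nu_A$ is a \emph{Nishimori law}.
By this we mean a probability law $\nu$ such that
\begin{equation}
\tilde\nu(dh)=e^{-h}\nu(dh)
\end{equation}
is an even measure and $\int e^{\epsilon h}\nu(dh)<\infty$ for some $\epsilon>0$.
Examples are $\delta_0$, which describes an absent bond, the Gaussian law $G_x$ with mean and variance $x$, and the $\pm J$ law of strength $K$, for which $h=\pm K$ with probabilities $e^{\pm K}/(2\cosh K)$.
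Two bonds on the same subset are equivalent to one bond with the convolved law, which is again a Nishimori law.

Put $\bar Z=2^{-N}Z$ and $d\tilde\nu=\prod_A\tilde\nu_A(dh_A)$.
Averaging over the gauge transformations $h_A\to h_A\prod_{i\in A}\tau_i$, $\tau_i=\pm1$, gives~\cite{Nishimori}
\begin{equation}
\E[F]=\int\bar ZF\,d\tilde\nu,\qquad
\E[F\langle S_A\rangle]=\E[F\langle S_A\rangle^2],\qquad
\E[h_A\langle S_A\rangle]=\E[h_A]
\label{gauge}
\end{equation}
for every integrable gauge-invariant function $F$ of the couplings.
The quenched entropy is therefore
\begin{equation}
H=\E[\log Z]-\sum_A\E[h_A].
\label{entropy}
\end{equation}
It differs from the pressure by explicit one-bond terms, which equal $\sum_Ax_A$ in the Gaussian case.

To move along the Nishimori line, fix an even probability measure $p$ with variance $\sigma^2>0$ such that $M(\beta)=\int e^{\beta J}p(dJ)$ is finite for $|\beta|<b$, where $0<b\le\infty$.
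The \emph{family} generated by $p$ consists of the laws $\nu_\beta$ of
\begin{equation}
h=\beta J,\qquad J\sim\frac{e^{\beta J}p(dJ)}{M(\beta)},\qquad 0\le\beta<b.
\end{equation}
Every Nishimori law belongs to such a family.
Let $\rho$ be the even density of the absolutely continuous part of $p$, and put
\begin{equation}
\bar g_\beta(j)=\int_{J>|j|}Je^{\beta(J-|j|)}p(dJ).
\end{equation}

\begin{definition*}
The family is regular if, with the convention $0/0=0$,
\begin{equation}
\int_0^\infty\frac{\bar g_\beta(j)^2}{\rho(j)}\,e^{\beta j}\,dj<\infty\qquad\text{for all }0\le\beta<b.
\label{regular}
\end{equation}
\end{definition*}

The following distributions $p$ generate regular families.
\begin{itemize}
\item Any even log-concave density, such as the Gaussian, uniform, Laplace or logistic density.
Here $\rho(j+u)\le\rho(j)\rho(u)/\rho(0)$ for $j,u\ge0$, so that $\bar g_\beta(j)\le C_\beta(1+j)\rho(j)$.
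\item Any even law on $[-L,L]$, such as $\pm J$, convolved with a centered Gaussian of any variance $\epsilon>0$.
Here $\rho(j+u)\le\rho(j)e^{(Lu-u^2/2)/\epsilon}$, which gives the same bound.
\item Any even law on $[-L,L]$ with $\rho$ bounded below by a positive constant on that interval. Atoms are allowed.
\end{itemize}
The pure $\pm J$ family is not regular.

We next introduce the functions that describe a single bond.
Let $D=\frac12(d^2/dh^2-1)$, and for $-1\le m\le1$ let
\begin{equation}
k_m(h)=\frac1{\cosh h+m\sinh h},\quad
\Lambda_m(h)=2\int_0^h\sinh(h-u)k_m(u)\,du,\quad
i_\nu(m)=\int\Lambda_m\,d\tilde\nu .
\end{equation}
We have $0<k_m\le e^{|h|}$.
The function $T=-k_m'/k_m$ satisfies $T'=1-T^2=(1-m^2)k_m^2$, and hence
\begin{equation}
D\Lambda_m=k_m,\qquad Dk_m=-(1-m^2)k_m^3,\qquad (1-m^2)k_m^2\le1.
\label{kfacts}
\end{equation}
It also follows that $\Lambda_m$ and each of its $h$-derivatives are $O((1+|h|)e^{|h|})$, uniformly in $m$.
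Since $\Lambda_{-m}(h)=\Lambda_m(-h)$, the function $i_\nu$ is continuous and even.

For a family we define
\begin{equation}
g_\beta(j)=\int_{J>|j|}\left[J\cosh\beta(J-|j|)-\frac{M'(\beta)}{M(\beta)}\sinh\beta(J-|j|)\right]p(dJ),
\qquad a(\beta,m)=\partial_\beta i_{\nu_\beta}(m).
\end{equation}
For a regular family and $\beta>0$ we also define
\begin{equation}
\gamma_\beta(\beta j)=\frac{2\beta g_\beta(j)}{\rho(j)},\qquad
r(\beta,m)=(1-m^2)\int\gamma_\beta^2k_m^3\,d\tilde\nu_\beta .
\end{equation}
We set $\gamma_\beta(\beta j)=0$ where $\rho(j)=0$, and on a symmetric null set that carries the singular part of $p$.
Thus $\gamma_\beta$ is even.
The ratio $g_0/\rho$ is the usual Stein kernel of a density~\cite{LNP}, and $g_\beta/\rho$ is a version of it adapted to the Nishimori line.

\begin{definition*}
A function $x\in C[0,b)\cap C^2(0,b)$ is an admissible variable for a regular family if $x(0)=0$, $x'>0$ on $(0,b)$, $x'(\beta)/\beta\to2\sigma^2$ as $\beta\to0$, and
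\begin{equation}
\partial_\beta a(\beta,m)+r(\beta,m)\le\frac{x''(\beta)}{x'(\beta)}\,a(\beta,m)
\qquad(0<\beta<b,\ |m|\le1).
\label{admissible}
\end{equation}
The associated weight is $w_\beta(h)=\gamma_\beta(h)/x'(\beta)$ for $\beta>0$, and $w_0=1$.
\end{definition*}

The normalization at $\beta=0$ matters for applications, because the interactions of the target are usually absent from the trial model.

\begin{lemma}\label{onebond}
(a) For any family and $0<\beta<b$ we have $0\le g_\beta\le\bar g_\beta$ and $a>0$.
If $\varphi\in C^2(\mathbb R)$ and $|\varphi|+|D\varphi|=O((1+|h|)e^{|h|})$, then
\begin{equation}
\frac{d}{d\beta}\int\varphi\,d\tilde\nu_\beta=\frac{2\beta}{M(\beta)}\int g_\beta(j)\,(D\varphi)(\beta j)\,dj .
\label{stein}
\end{equation}
For a regular family the right-hand side equals $\int\gamma_\beta D\varphi\,d\tilde\nu_\beta$.

(b) For any family, uniformly in $m$ as $\beta\to0$,
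\begin{equation}
a=2\sigma^2\beta+O(\beta^3),\qquad\partial_\beta a=2\sigma^2+O(\beta^2).
\label{small}
\end{equation}

(c) Every regular family has an admissible variable with $x=\sigma^2\beta^2+O(\beta^4)$, given by
\begin{equation}
x'(\beta)=2\sigma^2\beta\exp\int_0^\beta\Big(\kappa(u)-\frac1u\Big)du,\qquad
\kappa(\beta)=\max_{|m|\le1}\frac{\partial_\beta a+r}{a}.
\label{xdef}
\end{equation}
For Gaussian $p$ this gives $x=\sigma^2\beta^2$, $\nu_\beta=G_x$ and $w_\beta=1$.
\end{lemma}

\begin{proof}
(a) The upper bound on $g_\beta$ follows from $M'\ge0$.
For the lower bound put $t=\tanh\beta|J|$ and $u=\tanh\beta|j|$.
The addition formulas and $M'/M=\E[|J|t]$ give
\begin{equation}
g_\beta(j)=\frac{M\cosh\beta j}{2}\Big\{\E\big[|J|(1-t^2)\mathbf 1_{|J|>|j|}\big]+\operatorname{Cov}\big(|J|t,\,(t-u)_+\big)\Big\}.
\end{equation}
Both arguments of the covariance are nondecreasing functions of $|J|$, so the covariance is nonnegative.
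Thus $g_\beta\ge0$, and $g_\beta>0$ near $j=0$.

Variation of constants for the even part of $\varphi$ gives, for $K\ge0$,
\begin{equation}
\frac{\varphi(K)+\varphi(-K)}2=\varphi(0)\cosh K+\int_{-K}^K\sinh(K-|h|)D\varphi(h)\,dh .
\end{equation}
Since $\tilde\nu_\beta$ is the image of $p/M(\beta)$ under $J\mapsto\beta J$, we obtain
\begin{equation}
\int\varphi\,d\tilde\nu_\beta=\varphi(0)+\frac1{M(\beta)}\int p(dJ)\int_{-\beta|J|}^{\beta|J|}\sinh(\beta|J|-|h|)D\varphi(h)\,dh .
\end{equation}
We differentiate in $\beta$, exchange the integrals and put $h=\beta j$, which yields Eq.~(\ref{stein}).
These steps are justified by the growth bound and $\beta<b$.
The choice $\varphi=\Lambda_m$ shows that $a>0$.
Under condition (\ref{regular}), $g_\beta$ vanishes almost everywhere on $\{\rho=0\}$, which gives the form with $\gamma_\beta$.

(b) The function $i_{\nu_\beta}(m)=M(\beta)^{-1}\int\Lambda_m(\beta J)p(dJ)$ extends to a smooth even function of $\beta\in(-b,b)$.
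Its $\beta$-derivatives are jointly continuous on $(-b,b)\times[-1,1]$.
Because $\Lambda_m(h)=h^2+O(h^3)$, its second derivative at $\beta=0$ is $2\sigma^2$.
Taylor's theorem gives Eq.~(\ref{small}).

(c) By Eq.~(\ref{kfacts}), $Mr/(4\beta^2)$ is an integral over $j$ whose integrand is at most $\bar g_\beta(j)^2e^{\beta|j|}/\rho(j)$.
This bound is integrable and nondecreasing in $\beta$.
Hence $r$ is jointly continuous, and $r=O(\beta^2)$ uniformly in $m$.
It follows that $\kappa$ is continuous on $(0,b)$ and that $\kappa=1/\beta+O(\beta)$.
Thus Eq.~(\ref{xdef}) defines a variable with $x''/x'=\kappa$ and the stated expansion.

For Gaussian $p$, integration by parts gives $g_\beta=\sigma^2\rho$, so that $\gamma_\beta=2\sigma^2\beta$ and $a=2\sigma^2\beta\int k_m\,d\tilde\nu_\beta$.
Applying (a) to $\varphi=k_m$ and using Eq.~(\ref{kfacts}), we find $\partial_\beta a=a/\beta-r$.
Therefore $\kappa=1/\beta$.
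\end{proof}

We can now state the convexity.
For Gaussian bonds it is Theorem 1 of Ref.~\cite{OO}.

\begin{theorem}[convexity for regular randomness]\label{convex}
Let the bonds in a set $\mathcal R$ vary in regular families, which may differ from bond to bond, with admissible variables $x_A$ and weights $w_A=w_{\beta_A}(h_A)$.
Let all other bonds have fixed Nishimori laws.
Then $H$ is a convex function of $\{x_A\}_{A\in\mathcal R}$.
It is continuously differentiable, including at $x_A=0$, and
\begin{equation}
\frac{\partial H}{\partial x_A}=-\frac12\E[w_Ac_{AA}]=-\frac12\E[w_A(1-\langle S_A\rangle)].
\label{first}
\end{equation}
Where all $x_A>0$, we have for any real numbers $v_A$
\begin{equation}
\sum_{A,B\in\mathcal R}v_Av_B\frac{\partial^2H}{\partial x_A\partial x_B}
\ge\frac12\E\Big[\sum_{A,B\in\mathcal R}v_Aw_A\,v_Bw_B\,c_{AB}^2\Big]\ge0 .
\label{second}
\end{equation}
\end{theorem}

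\begin{proof}
By Eq.~(\ref{gauge}),
\begin{equation}
H=\int\Phi\,d\tilde\nu,\qquad\Phi=\bar Z\Big(\log Z-\sum_Ch_C\langle S_C\rangle\Big).
\end{equation}
Let $\partial_A$ and $D_A$ act on $h_A$.
From $\partial_A^2Z=Z$ we obtain
\[
D_A(Z\log Z)=\tfrac12Z(1+\langle S_A\rangle^2),\qquad D_A(h_C\partial_CZ)=\delta_{AC}Z .
\]
Moreover, $D_Bu=0$ implies $D_B(u^2/Z)=Z[\partial_B(u/Z)]^2$, and we may take $u=\partial_AZ$.
These relations give the pointwise identities
\begin{equation}
D_A\Phi=-\frac12\bar Zc_{AA},\qquad D_BD_A\Phi=\frac12\bar Zc_{AB}^2 .
\label{pointwise}
\end{equation}

The function $H$ is smooth in the $\beta_A$.
The functions $\Phi$, $D_A\Phi$ and $D_BD_A\Phi$ are bounded by a constant times $e^{\sum_C|h_C|}$.
Also, $\int\gamma_\beta e^{|h|}d\tilde\nu_\beta$ is locally bounded in $\beta$, because $\int\bar g_\beta(j)e^{\beta|j|}dj=2\int_{J>0}J^2e^{\beta J}p(dJ)$.
We may therefore apply Lemma~\ref{onebond}(a) under the integral, first in $h_A$ and then in $h_B$ for $B\ne A$.
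The weights are even, so they are gauge invariant.
With Eqs.~(\ref{gauge}) and (\ref{pointwise}) we obtain Eq.~(\ref{first}) for $x_A>0$, and
\begin{equation}
\frac{\partial^2H}{\partial x_A\partial x_B}=\frac12\E[w_Aw_Bc_{AB}^2]\qquad(A\ne B).
\label{offdiag}
\end{equation}

For the diagonal terms we single out a bond $A$.
A superscript $\circ$ refers to the model without this bond, and $m=\langle S_A\rangle^\circ$.
Then
\begin{equation}
Z=Z^\circ/k_m(h_A),\qquad c_{AA}=(1-m^2)k_m(h_A)^2 .
\label{cavityZ}
\end{equation}
By Eqs.~(\ref{kfacts}) and (\ref{pointwise}), the function $\Phi+\frac12\bar Z^\circ(1-m^2)\Lambda_m(h_A)$ is annihilated by $D_A$.
It thus equals $\Phi^\circ\cosh h_A$ plus a multiple of $\sinh h_A$.
Every Nishimori law has $\int\cosh h\,d\tilde\nu=1$ and $\int\sinh h\,d\tilde\nu=0$.
Hence, for any bond, regular or not,
\begin{equation}
H=H^\circ-\frac12\E^\circ\big[(1-m^2)\,i_{\nu_A}(m)\big].
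\label{cavity}
\end{equation}
For $A\in\mathcal R$, Eqs.~(\ref{gauge}) and (\ref{cavityZ}) and the evenness of $r$ in $m$ also give
\begin{equation}
\E[\gamma_{\beta_A}(h_A)^2c_{AA}^2]=\E^\circ[(1-m^2)\,r(\beta_A,m)].
\end{equation}
Differentiating Eq.~(\ref{cavity}) twice and using condition (\ref{admissible}), we find
\begin{equation}
\frac{\partial^2H}{\partial x_A^2}
=\frac1{2(x_A')^2}\E^\circ\Big[(1-m^2)\Big(\frac{x_A''}{x_A'}a-\partial_\beta a\Big)\Big]
\ge\frac{\E^\circ[(1-m^2)r]}{2(x_A')^2}=\frac12\E[w_A^2c_{AA}^2].
\end{equation}
Together with Eq.~(\ref{offdiag}), this proves the first inequality in Eq.~(\ref{second}).

The covariance matrix $\mathsf C=(c_{AB})_{A,B\in\mathcal R}$ is positive semidefinite.
The real symmetric matrix
\begin{equation}
\mathsf T=\mathsf C^{1/2}\operatorname{diag}(v_Aw_A)\,\mathsf C^{1/2}
\label{Tdef}
\end{equation}
satisfies $\tr\mathsf T^2=\sum_{A,B}v_Aw_Av_Bw_Bc_{AB}^2$, which proves the second inequality.

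Finally, Eq.~(\ref{cavity}) gives $\partial H/\partial x_A=-\frac12\E^\circ[(1-m^2)a/x_A']$.
By Eq.~(\ref{small}), $a/x_A'\to1$ uniformly in $m$ as $\beta_A\to0$.
The first derivatives therefore extend continuously to $x_A=0$, where Eq.~(\ref{first}) holds with $w_A=1$.
Convexity extends to the boundary by continuity.
\end{proof}

We treat bonds that are not regular by comparison with Gaussian bonds.
For two Nishimori laws let
\begin{equation}
x^*(\nu^0,\nu^1)=\min\big\{v\ge0:\ i_{\nu^1}(m)\le i_{\nu^0*G_v}(m)\ \text{for all }|m|\le1\big\}.
\label{xstar}
\end{equation}
This comparison is the ``more capable'' order of K\"orner and Marton~\cite{KoM}.
The second part of the next lemma is the known extremality of the binary symmetric channel in that order~\cite{GNSW}, a consequence of the convexity lemma of Wyner and Ziv~\cite{WZ}.
We include the short proof.

\begin{lemma}\label{compare}
The minimum in Eq.~(\ref{xstar}) exists.
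If $\nu^1$ is the $\pm J$ law of strength $K$, it is the least $v\ge0$ such that
\begin{equation}
\int(h-\log\cosh h)\,(\nu^0*G_v)(dh)\ge K\tanh K-\log\cosh K .
\label{capacity}
\end{equation}
\end{lemma}

\begin{proof}
For $|m|<1$, consider one spin with a $\pm J$ field of strength $\operatorname{artanh}|m|$ and a field of law $\nu$.
By Eq.~(\ref{cavity}) its entropy is
\begin{equation}
s(m)-\tfrac12(1-m^2)\,i_\nu(m),
\label{onespin}
\end{equation}
where $s(m)$ does not depend on $\nu$.
This entropy is positive for $\nu=\nu^1$.
For $\nu=\nu^0*G_v$ it is continuous and nonincreasing in $v$ by Eq.~(\ref{first}), and it tends to zero as $v\to\infty$.
At the endpoints, $\Lambda_1(h)=\sinh h-he^{-h}$ gives $i_\nu(\pm1)=\int h\,d\nu$, so $i_{\nu^0*G_v}(\pm1)=i_{\nu^0}(\pm1)+v$.
Thus the relatively open sets $\{m:i_{\nu^1}(m)<i_{\nu^0*G_v}(m)\}$ increase with $v$ and cover $[-1,1]$.
By compactness one of them is the whole interval.
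The minimum exists by continuity in $v$.

Let $I_m(K)$ be the value of $i_\nu(m)$ for the $\pm J$ law of strength $K$.
Conditioning on $|h|$ gives $i_\nu(m)=\int I_m(|h|)\,d\nu$ for every Nishimori law.
For $p=(\delta_1+\delta_{-1})/2$ we have $g_\beta(j)=\cosh(\beta j)/(2\cosh\beta)$ on $|j|<1$, and Eq.~(\ref{stein}) gives
\begin{equation}
I_m'(K)=\frac2{\cosh^2K}\int_0^K\frac{dh}{1-m^2\tanh^2h}.
\end{equation}
The ratio $I_m'/I_0'$ is the average of a nondecreasing function over $[0,K]$, so it is nondecreasing.
Hence $I_m$ is an increasing convex function of $I_0$.
By Jensen's inequality, $i_\nu(0)\ge I_0(K)$ implies $i_\nu(m)\ge I_m(K)$ for all $m$.
Since $I_0(K)=2(K\tanh K-\log\cosh K)$ and $\int h\tanh h\,d\nu=\int h\,d\nu$, the condition at $m=0$ is Eq.~(\ref{capacity}).
\end{proof}

Our main result follows.
Any two models on $\Omega$ can be given the same list of bonds, because absent bonds are allowed.

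\begin{theorem}[Gibbs-Bogoliubov inequality for general randomness]\label{GB}
Let a trial model $Z_0$ and a target model $Z_1$ have Nishimori laws $\nu_A^0$ and $\nu_A^1$, with means $\bar h_A^0$ and $\bar h_A^1$.
For each bond choose one of the following rules.
\begin{itemize}
\item[(i)] If $\nu_A^0$ and $\nu_A^1$ are the members $\beta_A^0$ and $\beta_A^1$ of one regular family with an admissible variable $x_A$, put $v_A=x_A(\beta_A^1)-x_A(\beta_A^0)$ and $w_A=w_{\beta_A^0}(h_A)$.
\item[(ii)] For arbitrary laws, put $v_A=x^*(\nu_A^0,\nu_A^1)\ge0$ and $w_A=1$.
\end{itemize}
With averages taken in the trial model, let
\begin{equation}
\Delta=\sum_Av_A\,\E\big[w_A(1-\langle S_A\rangle_0)\big].
\end{equation}
Let $n$ be the number of bonds with $v_A\Delta>0$, or $n=1$ if $\Delta=0$.
Then $\Delta>-n$ and
\begin{align}
\E[\log Z_1]&\ge\E[\log Z_0]+\sum_A(\bar h_A^1-\bar h_A^0)-\frac n2\log\Big(1+\frac\Delta n\Big)
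\label{GBlog}\\
&\ge\E[\log Z_0]+\sum_A(\bar h_A^1-\bar h_A^0)-\frac\Delta2 .
\label{GBlin}
\end{align}
The coefficient in rule (ii) is optimal: for any pair of laws, if $x^*$ is replaced by a smaller nonnegative number, the bound (\ref{GBlin}) fails for some pair of models.
\end{theorem}

\begin{proof}
For each bond that follows rule (ii), we replace its law in the target by $\nu_A^0*G_{v_A}$, one bond at a time.
By Eqs.~(\ref{cavity}) and (\ref{xstar}), this does not increase the entropy $H_1$ of the target.
We regard the new bond as a fixed bond of law $\nu_A^0$ together with a Gaussian bond on the same subset, whose strength is $0$ in the trial model and $v_A$ in the target.
Under rule (i), this Gaussian bond makes the same contributions to $\Delta$ and $n$ as the original bond.
In view of Eq.~(\ref{entropy}), it suffices to prove
\begin{equation}
H_1-H_0\ge-\frac n2\log\Big(1+\frac\Delta n\Big)
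\label{goal}
\end{equation}
when every bond is either fixed or follows rule (i) with $v_A\ne0$.

Let $H(t)$ be the entropy at $x_A=x_A(\beta_A^0)+tv_A$, and put $y(t)=-2H'(t)$.
By Theorem~\ref{convex}, $y$ is continuous on $[0,1]$ and $y(0)=\Delta$.
For $0<t<1$, with the matrix (\ref{Tdef}) evaluated in the interpolating model,
\begin{equation}
y=\E[\tr\mathsf T],\qquad y'\le-\E[\tr\mathsf T^2].
\end{equation}
In particular $y$ is nonincreasing, which settles the case $\Delta=0$.

Otherwise we use a trace inequality, as in Villani's proof of Costa's theorem~\cite{Villani}.
The weights are nonnegative, so $\mathsf T$ has at most $n$ eigenvalues with the sign of $\Delta$.
Writing $\varepsilon=\operatorname{sgn}\Delta$, the Cauchy-Schwarz inequality gives $\tr\mathsf T^2\ge(\varepsilon\tr\mathsf T)_+^2/n$.
By Jensen's inequality, $y'\le-y^2/n$ as long as $y$ has the sign of $\Delta$.
On that interval,
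\begin{equation}
\frac1{y(t)}\ge\frac1\Delta+\frac tn .
\label{riccati}
\end{equation}
If $\Delta>0$, this gives
\begin{equation}
y(t)\le\frac{\Delta}{1+t\Delta/n},
\label{ybound}
\end{equation}
and the bound remains true after $y$ has become nonpositive.
If $\Delta<0$, then $y$ is negative on all of $[0,1]$.
Equation (\ref{riccati}) then gives $1/\Delta+1/n<0$, that is $\Delta>-n$, and it again gives Eq.~(\ref{ybound}).
Integrating Eq.~(\ref{ybound}) proves Eq.~(\ref{goal}).
The bound (\ref{GBlin}) follows from $\log(1+u)\le u$.

For optimality, suppose that the bound (\ref{GBlin}) always holds with some $v\ge0$ in place of $x^*(\nu^0,\nu^1)$.
Take one spin with three fields.
The first is a $\pm J$ field of strength $\operatorname{artanh}m$, $0\le m<1$, in both models.
The second changes from $\nu^0$ to $\nu^1$, and the third changes from $G_v$ to $\delta_0$ under rule (i).
Then $\Delta=0$, so $H_1\ge H_0$.
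By Eq.~(\ref{onespin}), this says that $i_{\nu^1}(m)\le i_{\nu^0*G_v}(m)$.
Evenness and continuity extend this to $|m|\le1$, and hence $v\ge x^*$.
\end{proof}

For Gaussian bonds, rule (i) has $w_A=1$ and $v_A=\bar h_A^1-\bar h_A^0=x_A^1-x_A^0$.
The bound (\ref{GBlin}) is then Eq.~(\ref{OO}), and the bound (\ref{GBlog}) is strictly stronger unless $\Delta=0$.
Whenever all changed bonds follow rule (i), Eq.~(\ref{first}) shows that both bounds are exact to first order in $\{v_A\}$.

\begin{remark*}
Equation (\ref{OO}) adds one term for each bond of the target and subtracts the same expression for each bond of the trial model.
This literal form is impossible for $\pm J$ models.
That is, there is no real function $f$ such that, for all pairs of $\pm J$ models,
\begin{equation}
\E[\log Z_1]\ge\E[\log Z_0]+\sum_{A\text{ in }Z_1}\E[f(K_A,\langle S_A\rangle_0)]-\sum_{B\text{ in }Z_0}\E[f(K_B,\langle S_B\rangle_0)].
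\label{literal}
\end{equation}
The obstruction is a third-order term of the kind found in Ref.~\cite{KiM}.

Take one spin with a background $\pm J$ field of strength $-\frac12\log\epsilon$.
Let $\mathrm a$ denote one further field with $\cosh2K=5/2$, and let $\mathrm b$ denote two further fields with $\cosh2K=3/2$.
Use the trial model $\mathrm{ab}$ with the targets $\mathrm{aa}$ and $\mathrm{bb}$.
Adding the two instances of Eq.~(\ref{literal}) would give $H_{\rm aa}+H_{\rm bb}\ge2H_{\rm ab}$.
If $h$ is the sum of the further fields and $u=e^{-2h}$, the symmetry $\E[F(u)]=\E[uF(1/u)]$ gives
\begin{equation}
(1+\epsilon)H=\E[(1+\epsilon u)\log(1+\epsilon u)-\epsilon u\log(\epsilon u)].
\end{equation}
Over independent fields the moments of $u$ are multiplicative and, since $\E[u]=1$, the quantity $\E[u\log u]$ is additive.
One $\pm J$ field has $\E[u^k]=\cosh((2k-1)K)/\cosh K$.
Thus $(\E[u^2],\E[u^3])$ equals $(4,19)$ for $\mathrm a$ and $(4,25)$ for $\mathrm b$.
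Expanding in $\epsilon$, we find
\[
(1+\epsilon)(H_{\rm aa}+H_{\rm bb}-2H_{\rm ab})=-\frac{(25-19)^2}{6}\,\epsilon^3+O(\epsilon^4),
\]
which is negative for small $\epsilon$.
\end{remark*}

\section{Examples}
We first exhibit a non-Gaussian family for which the variable and the weight are elementary functions.
We then use random fields as a trial model to obtain mean-field bounds for general randomness.

\subsection{uniform distribution}
Let $p$ be uniform on $[-1,1]$, so that $\sigma^2=1/3$.
We show that Theorems~\ref{convex} and \ref{GB} hold with
\begin{equation}
x=\frac23(\cosh\beta-1),\qquad w_\beta(h)=\frac{3(\cosh\beta-\cosh h)}{\sinh^2\beta}.
\end{equation}
Write $c=\cosh\beta$, $s=\sinh\beta$ and $u=\cosh h$.
Direct integration gives $\tilde\nu_\beta(dh)=dh/(2s)$ and $\gamma_\beta=2(c-u)/s$ on $|h|<\beta$.
Using Eq.~(\ref{kfacts}) and integrating by parts twice in $r$, we obtain
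\begin{equation}
a=\frac1{s^2}\int_{-\beta}^\beta(c-u)k_m\,dh,\qquad
r=\frac1{s^3}\int_{-\beta}^\beta(c^2+2-3u^2)k_m\,dh .
\end{equation}
We have $x''/x'=c/s$, and the even part of $k_m$ is $u/[m^2+(1-m^2)u^2]$.
Condition (\ref{admissible}) therefore becomes
\begin{equation}
\int_0^\beta Q(u)\,\frac{u^2}{m^2+(1-m^2)u^2}\,\frac{dh}u\le0,\qquad Q(u)=1-c^2+3cu-3u^2 .
\end{equation}
If $c\ge2$, this holds because $Q\le1-c^2/4\le0$.
If $c<2$, then $Q$ decreases on $u\ge1$, while the second factor is positive and nondecreasing.
By Chebyshev's integral inequality for the measure $dh/u$, it is enough to check that
\begin{equation}
\int_0^\beta\frac{Q(u)}u\,dh=3(c\beta-s)-s^2\theta\le0,\qquad\theta=\int_0^\beta\frac{dh}{\cosh h}.
\end{equation}
This expression vanishes at $\beta=0$ and has derivative $-s(2c\theta+\tanh\beta-3\beta)$.
The bracket also vanishes at $\beta=0$.
Its derivative $2s\theta-\tanh^2\beta$ is nonnegative, since $s\ge\tanh\beta$ and $\theta\ge\tanh\beta$.
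Hence $x$ is admissible.

\subsection{mean-field approximation}
Consider pair interactions on a graph with coordination number $z$.
Let the couplings have a common Nishimori law $\nu\ne\delta_0$ with mean $\bar h$, and put $x=x^*(\delta_0,\nu)>0$.
As the trial model we take independent spins in random fields of law $G_\lambda$.
With a standard Gaussian variable $\xi$, let
\begin{equation}
\psi(\lambda)=\E[\log2\cosh(\lambda+\sqrt\lambda\,\xi)],\qquad q=\E[\tanh(\lambda+\sqrt\lambda\,\xi)].
\label{qdef}
\end{equation}
We apply rule (ii) to the pair interactions and rule (i) to the fields.
This gives
\begin{equation}
\frac\Delta N=\frac{zx}2(1-q^2)-\lambda(1-q).
\label{DeltaMF}
\end{equation}
For any solution of Eq.~(\ref{qdef}) with $\lambda=zxq$, we have $\Delta=Nzx(1-q)^2/2>0$ and $n=Nz/2$.
Theorem~\ref{GB} yields
\begin{equation}
\frac1N\E[\log Z]\ge\psi(zxq)-zxq+\frac{z\bar h}2-\frac z4\log\big(1+x(1-q)^2\big).
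\label{MF}
\end{equation}

For the $\pm J$ model, $\bar h=K\tanh K$.
By Lemma~\ref{compare}, $x$ is the solution of
\begin{equation}
\psi(x)-x=\log2\cosh K-K\tanh K .
\end{equation}
In other words, the $\pm J$ bond is matched with the Gaussian bond that leaves the same entropy on an isolated spin.

For Gaussian randomness, $\nu=G_x$ and $\bar h=x$.
Replacing $\log(1+u)$ by $u$ in Eq.~(\ref{MF}) then gives the mean-field bound of Ref.~\cite{OO}.
Equation (\ref{MF}) exceeds that bound by
\begin{equation}
\frac z4\Big[x(1-q)^2-\log\big(1+x(1-q)^2\big)\Big],
\end{equation}
which is positive for every $z\ge1$ and $x>0$.

\subsection{mean-field models}
On the complete graph, let every bond have the law $\nu_{\beta/\sqrt N}$ from a fixed family with $\sigma^2=1$, which need not be regular.
By Eq.~(\ref{small}), uniformly in $m$,
\[
i_\nu(m)=\beta^2/N+O(N^{-2}),\qquad i_{G_v}(m)=v+O(v^2).
\]
Hence both $x^*(\delta_0,\nu)$ and $\bar h=i_\nu(1)$ equal $\beta^2/N+O(N^{-2})$.
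Take any solution of Eq.~(\ref{qdef}) with $\lambda=\beta^2q$.
Equations (\ref{GBlin}) and (\ref{DeltaMF}) with $z=N-1$ give
\begin{equation}
\frac1N\E[\log Z]\ge\psi(\beta^2q)+\frac{\beta^2}4(1-q)^2-\frac{\beta^2q^2}2-O(N^{-1}).
\end{equation}
The largest of these values is the known limit of the pressure of the Gaussian Sherrington-Kirkpatrick model on the Nishimori line~\cite{KM}.

The same expansions and Eq.~(\ref{cavity}) place $H$ between the entropies of the Gaussian models with $x_{ij}=\beta^2/N\pm CN^{-2}$, for a suitable constant $C$.
These two entropies differ by $O(1)$ according to Eq.~(\ref{first}).
The bound is therefore attained in the thermodynamic limit for every family, as expected from universality.

\section{Discussions}
The convexity behind the GB inequality on the Nishimori line is not special to Gaussian randomness.
The identities (\ref{pointwise}) hold for each realization of the couplings and produce a sum of squares with arbitrary weights.
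The bond distribution enters only through the weight $w$ and the variable $x$, both of which are determined by a single bond.
Combined with a comparison of bond distributions, this gives a GB inequality for targets with general Nishimori randomness, including the $\pm J$ model.

One part of the question raised in Ref.~\cite{OO} remains open.
We have not proved that the entropy of the pure $\pm J$ model is jointly convex in any variable.
For that distribution $g_\beta$ is positive between the two atoms, where the coupling has no mass, so the weight $\gamma_\beta$ does not exist.
As a result, a $\pm J$ bond that is weaker in the target than in the trial model receives only the coefficient $x^*=0$.
Any Gaussian smoothing of the atoms restores Theorem~\ref{convex}, but our estimates are not uniform as the smoothing is removed.
The counterexample in Sec.~II excludes the literal form (\ref{literal}).
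It does not exclude a tangent inequality in a suitably chosen variable.

\end{document}
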